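# IS ONE CERTIFICATE ENOUGH? TIGHT LIFETIME LEAKAGE BOUNDS FOR SEQUENTIAL LOCAL LINEAR EDITING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local editing serves a deletion request in a vertical federation by installing one linear adapter per party and certifying how much of the deleted footprint can still be reconstructed. Later requests change the adapters, and an observer who compares versions can undo an earlier erasure. We ask how much leakage is unavoidable when $k$ requests arrive online, given that a single batch edit could hold all of them at level $\varepsilon$. We assume known second moments, a fixed task, linear decoders, and linear adapters with optional private noise. Fix the number of parties, the label dimension, a bound on cross-party conditioning and a positive utility allowance. We determine the worst-case optimal lifetime leakage up to constant factors, for every $k\ge2$ and every $\varepsilon$. It is $\Theta(\varepsilon\log^3k)$ for $k\le1/\varepsilon$, and it saturates at $\Theta(\sqrt\varepsilon)$, even for infinitely many requests. The upper bound does not depend on the dimensions of the embeddings or footprints. If each adapter must instead be stacked on its predecessor, the optimum for $p$-dimensional footprints is $\Theta(\min\{1,kp\varepsilon\})$. Our protocol needs the original local embeddings and the cross-covariances of past requests, but no deleted records.

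## 1 INTRODUCTION

In vertical federated learning, several parties encode different features of the same individuals. Their features are correlated, so information about a deleted unit survives in the remaining embeddings. CLEAVE (Anonymous, 2026) measures this information by least-squares reconstruction and reduces it with a block-diagonal edit. It then purges the deleted footprint and certifies the resulting release. Its analysis concerns one request.

A federation that stays in service will receive more. A natural continuation places each new adapter after the previous one. Earlier certificates then remain true without another look at the purged footprints, but each edit limits all later edits. This leads to a first question: ***I) How much does the federation lose by stacking its edits?***

The alternative is to replace the adapters. Every version may then pass its own audit while two versions together reveal a footprint exactly. The quantity to control is *lifetime leakage*: the share of a footprint recoverable from all releases that follow its deletion. Our second question is: ***II) How closely can an online protocol match a batch editor that knows every request in advance?***

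A bound that grows with the number of requests eventually says nothing. Hence the third question: ***III) Can erasure survive an unlimited number of later deletions?***

We answer all three in the second-order model of Section 2. A batch edit attains leakage $\varepsilon$ and utility $\tau$, and the online protocol must keep utility $\tau-\alpha$, where $0<\alpha\le1/4$. Implied constants depend only on $\alpha$, the number of parties, the label dimension and the cross-party condition number.

❶ ***The Cost of Stacking.*** Stacked protocols have optimal lifetime leakage $\Theta(\min\{1,kp\varepsilon\})$ on $k$ footprints of dimension $p$.

❷ ***A Multiscale Editing Protocol.*** Replaceable adapters with private noise achieve $O(\varepsilon\log^3k)$. They achieve $O(\sqrt\varepsilon)$ on infinite request sequences, with only $O(\varepsilon^{-1/2})$ updates in total. The main tool is an online rule for choosing points from nested convex sets whose squared movement is small in many seminorms and at many time scales at once.

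❸ ***A Matching Lower Bound.*** The protocol is optimal up to constants over the whole range of $k$ and $\varepsilon$. The lower bound needs only two parties, Gaussian data, scalar footprints and a request sequence fixed in advance.

## 2 PRELIMINARIES

**Vertical federation.** All random variables describe one record and are centered with finite variance. We write $\langle A,B\rangle=\mathbb E[A^\top B]$ and $\|A\|^2=\langle A,A\rangle$. Single bars denote Euclidean or Frobenius norms, and $\log$ has base two.

There are at most $m$ retained passive parties, with embeddings $H=(H_c)_c$ and covariance $\Sigma\succ0$. Each party whitens its own block, so $\Sigma_{cc}=I$. The extreme eigenvalues of $\Sigma$ then satisfy $\mu_-\le1\le\mu_+$, and we assume $\mu_+/\mu_-\le\kappa$. The label $y$ has dimension at most $q$, and $\|y\|=1$.

**Unlearning problem.** A request names a footprint $Z$ of dimension at most $p$, normalized to $\|Z\|=1$. A *local release* is a tuple
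$$R=(R_c)_c,\qquad R_c=A_cH_c+\nu_c .$$
Each party's noise is independent of the data and of all other parties' noise. It may be correlated with that party's noise in other releases. Zero noise gives the block-diagonal edits of Anonymous (2026).

Let $P_R$ be orthogonal projection onto the span of the coordinates of $R$, applied coordinatewise. Utility and leakage are
$$\mathcal U(R)=\|P_Ry\|^2,\qquad \mathcal L_Z(R)=\|P_RZ\|^2 .$$
Given $\tau\in[0,1]$, a sequence $Z_1,Z_2,\dots$ is *feasible* if, for every $t$, some local release $R^*$ has $\mathcal U(R^*)\ge\tau$ and $\mathcal L_{Z_s}(R^*)\le\varepsilon$ for all $s\le t$.

**Threat model.** The observer for request $s$ knows all second moments and sees $R_s,R_{s+1},\dots$ for the same record. It does not see versions retired by that time. Noise is drawn once per record and stored, so repeated queries to one version return the same value.

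**Desiderata.** A protocol knows the federation and the parameters, including a bound $k\le\infty$ on the number of requests. At time $t$ it learns the second moments involving $Z_t$ and chooses $R_t$. On feasible sequences it must keep $\mathcal U(R_t)\ge\tau-\alpha$. Its *lifetime leakage* is
$$\sup_{\text{feasible sequences}}\ \sup_s\ \mathcal L_{Z_s}(R_s,R_{s+1},\dots).$$
A protocol may toss coins to choose its adapters. In that case utility must always hold, and leakage is computed given the coins and averaged before taking the suprema.

Let $\Lambda(k,\varepsilon)$ be the best achievable lifetime leakage, in the worst case over $\tau$ and over federations of arbitrary embedding width. Define $\Lambda^{\mathrm{noiseless}}$ in the same way for protocols without noise. Define $\Lambda^{\mathrm{stack}}$ for *stacked* protocols, in which $R_{c,0}=H_c$ and $R_{c,t}$ is a linear function of $R_{c,t-1}$ plus fresh independent noise.

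**Observation 1.** *Two releases can each leak arbitrarily little and together leak everything.*

Let $X_1,X_2,G^1,G^2$ be independent $\mathcal N(0,1/2)$ variables, with $y=X_1+X_2$ and $Z=G^1-G^2$. Both $(X_c+\delta G^c)_c$ and $(X_c-\delta G^c)_c$ have utility $1/(1+\delta^2)$ and leakage $\delta^2/(1+\delta^2)$. For $\delta\ne0$, their difference determines $Z$.

**Observation 2.** *Stacking preserves every earlier leakage level.*

The span of $R_s,R_{s+1},\dots$ is the span of $R_s$ plus that of fresh noise. This noise is orthogonal to both $R_s$ and the data, so it changes no projection of a data variable.

## 3 METHODOLOGY

### 3.1 FRAMEWORK OVERVIEW

The protocol has three components. **I)** Convex relaxation turns the requests into nested convex sets of predictors. **II)** Multiscale selection picks predictors whose changes reveal little about earlier footprints. **III)** Lazy release updates rarely and masks each change with noise shared across time. The parameters are
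$$D=\min\{\log k,\ \varepsilon^{-1/2}\},\qquad N=\min\Big\{k,\ \frac1{\varepsilon D^2}\Big\},\qquad L=1+\lceil\log N\rceil. \tag{1}$$

### 3.2 CONVEX RELAXATION

**Motivation.** Leakage is not convex in the edit matrices. We therefore work with each party's contribution to the final prediction.

**The feasible sets.** For matrices $F=(F_c)_c$, write $FH=\sum_cF_cH_c$. With $C_{c,s}=\operatorname{Cov}(H_c,Z_s)$, define
$$\phi_s(F)=\frac{(F_cC_{c,s})_c}{\sqrt{\kappa\varepsilon}},\qquad K_t=\big\{F:\ \|y-FH\|^2\le1-\tau,\ \ |\phi_s(F)|\le1\text{ for }1\le s\le t\big\}. \tag{2}$$
These sets are nested, compact and convex. Lemma 1 shows that they are nonempty on feasible sequences.

### 3.3 MULTISCALE SELECTION

**Motivation.** An observer can compare distant versions as well as consecutive ones. We must control the movement of every $\phi_s(F)$ at every relevant time scale.

**The selection rule.** We call each $\phi_s$ a *monitor* and give it initial weight $1/(s(s+1))$. A further monitor, $\phi_0(F)=y-FH$ with norm $\|\cdot\|$, has weight $1$ and limits the number of updates. The rule in Lemma 2 averages each monitor over $L$ dyadic checkpoints and minimizes the weighted sum of the squared norms of these averages. It then raises the weights of monitors that moved.

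### 3.4 LAZY RELEASE

**Motivation.** Independent noise on every version can be averaged away. We reuse noise along a binary tree, as in continual counting (Dwork et al., 2010; Chan et al., 2011).

**The noise.** Number the successive versions, or *epochs*, by $e=1,2,\dots$. If $2^L$ divides $e$, put $\operatorname{par}(e)=0$. Otherwise put $\operatorname{par}(e)=e-2^\ell$, where $2^\ell$ is the largest power of two dividing $e$. Party $c$ draws independent standard Gaussian vectors $\xi_{c,e}$ of the label's dimension and sets
$$\nu_{c,0}=0,\qquad \nu_{c,e}=\nu_{c,\operatorname{par}(e)}+\sigma\xi_{c,e},\qquad \sigma^2=\frac{\alpha}{mq(L+1)}. \tag{3}$$

**Algorithm 1.** Start with $e=0$. On request $t$:

1. If $e\ge1$ and $|\phi_t(F^{(e)})|\le1+\sqrt D$, keep the current release.
2. Otherwise increase $e$ by one. Give the selection rule the set $K_t$ and those of $\phi_0,\dots,\phi_t$ that it has not yet received. Call its answer $F^{(e)}$. Party $c$ now releases $F_c^{(e)}H_c+\nu_{c,e}$.

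**Cost.** An update solves one convex quadratically constrained quadratic program and sends one matrix to each party. The parties share no secret randomness.

## 4 RESULTS

With $D$ and $N$ from Eq. (1), put
$$\Psi(k,\varepsilon)=\varepsilon D\log^2(2N).$$
Let $m\ge2$, $0<\alpha\le1/4$, $0<\varepsilon\le1$ and $2\le k\le\infty$. Theorems 3 and 6 give, for an absolute constant $c_0>0$,
$$\boxed{\ c_0\,\alpha\,\Psi(k,\varepsilon)\ \le\ \Lambda(k,\varepsilon)\ \le\ \frac{624\,mq\kappa}{\alpha}\,\Psi(k,\varepsilon).\ } \tag{4}$$
Table 1 spells out the regimes and adds the restricted protocols of Theorem 5.

Table 1: Optimal lifetime leakage for fixed $m,q,\kappa,\alpha$.

| Protocols | Number of requests | Lifetime leakage |
|---|---|---|
| General | $2\le k\le1/\varepsilon$ | $\Theta(\varepsilon\log^3k)$ |
| General | $1/\varepsilon\le k\le2^{1/\sqrt\varepsilon}$ | $\Theta\big(\varepsilon\log k\cdot\log^2\frac{2}{\varepsilon\log^2k}\big)$ |
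| General | $2^{1/\sqrt\varepsilon}\le k\le\infty$ | $\Theta(\sqrt\varepsilon)$ |
| Stacked | $k\ge2$ | $\Theta(\min\{1,kp\varepsilon\})$ |
| Noiseless | $k=2$ | $\Omega(\sqrt\varepsilon)$ |

At $k\approx1/\varepsilon$, a stacked protocol can be forced to leak a constant share, while Algorithm 1 leaks $O(\varepsilon\log^3(1/\varepsilon))$. Without noise, two requests already cost as much, in order of magnitude, as infinitely many cost with noise.

For finite $k$ and sufficiently small $\varepsilon$, the lower bound in Eq. (4) improves to $c_0\kappa\Psi/\alpha$. In that regime $\Lambda=\Theta(\kappa\varepsilon\log^3k/\alpha)$, with constants depending only on $m$ and $q$.

## 5 CONCLUSION

In the second-order model, erasure can survive any number of jointly feasible later requests, at the price of passing from $\varepsilon$ to order $\sqrt\varepsilon$. In the worst case this requires replacing old edits, since stacked edits lose their advantage after order $1/(p\varepsilon)$ requests.

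The results have three limits. They use population moments and a fixed label. Their constants make the upper bound informative only at small $\varepsilon$, and we do not determine the optimal dependence on $m$ and $q$. Finally, Algorithm 1 keeps the aggregate matrices $C_{c,s}$, which CLEAVE's purge would remove. Our observer already knows these matrices, but a policy that forbids storing them would exclude the protocol.

## REFERENCES

Anonymous. Is retraining enough? Coordinated local editing for certified vertical federated unlearning. Submission to ICLR 2027, 2026.

C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta, and Y. T. Lee. A nearly-linear bound for chasing nested convex bodies. *SODA*, 2019.

Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *J. Algorithms*, 1995.

K. Bairaktari, M. E. Dahl, and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

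N. Belrose, D. Schneider-Joseph, S. Ravfogel, R. Cotterell, E. Raff, and S. Biderman. LEACE: Perfect linear concept erasure in closed form. *NeurIPS*, 2023.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.

M. Chen, Z. Zhang, T. Wang, M. Backes, M. Humbert, and Y. Zhang. When machine unlearning jeopardizes privacy. *CCS*, 2021.

A. Cohen, R. Kohen, K. Nissim, and U. Stemmer. Protecting the undeleted in machine unlearning. arXiv:2602.16697, 2026.

C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.

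S. Neel, A. Roth, and S. Sharifi-Malvajerdi. Descent-to-delete: Gradient-based methods for machine unlearning. *ALT*, 2021.

A. Nikolov, H. Tang, and J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.

S. Taylor, P. K. Vippathalla, and J. P. Coon. Adaptive privacy of sequential data releases under collusion. arXiv:2601.21859, 2026.

C. X. Wang, Y. Song, and W. P. Tay. Arbitrarily strong utility-privacy tradeoff in multi-agent systems. arXiv:2001.05618, 2020.

## A RELATED WORK

**Erasure and local sanitization.** The leakage and utility functionals and the locality constraint come from Anonymous (2026), which computes single-request floors at exact utility. Belrose et al. (2023) study centralized linear erasure. Wang et al. (2020) study local compression and noise for a fixed collection of private parameters. In our problem the protected variables arrive online.

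**Sequential releases and unlearning.** Attacks that compare model versions are well known (Chen et al., 2021; Cohen et al., 2026), and Observation 1 is an instance. Sequential certified unlearning (Neel et al., 2021) compares with retraining, which can leave a correlated footprint recoverable. The closest formulation we know is that of Taylor et al. (2026). There the protected database is fixed, utility requests arrive online, and each release is optimized given its predecessors. We fix the task, let erasure constraints arrive, and bound the loss against a batch optimum.

**Continual observation and online geometry.** Bairaktari et al. (2026) show that maximum error of order $\log^{3/2}n$ is optimal for approximately private counting, even with the stream known in advance. Our cubic logarithm has a different cause, since the loss disappears when requests are known in advance. Nikolov et al. (2026) factor a matrix whose rows are supplied online, whereas our protocol must also choose the rows. Nested convex body chasing (Argue et al., 2019) controls path length in one norm. Lemma 2 controls squared movement across many seminorms and scales.

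**Borrowed techniques.** Besides tree noise, we use a multiplicative update of the form in Cesa-Bianchi et al. (2007), and lazy updating in the spirit of Hardt & Rothblum (2010). The lower bound combines the halving adversary of Azar et al. (1995) with the Hilbert-matrix test for triangular truncation (Kwapień & Pełczyński, 1970).

## B PROOFS OF THEORETICAL RESULTS

### B.1 Assumptions and Scope

We use the model of Section 2, with $m\ge2$, $0<\alpha\le1/4$, $0<\varepsilon\le1$ and $k\ge2$. Thus $D,N\ge1$ and $\varepsilon D\le1$. The batch edits in our lower bounds are noiseless, so all results also hold if feasibility is defined through noiseless edits.

Both upper bounds use the following fact, which holds because equal covariances give equal projections:
$$\operatorname{Cov}(R,\tilde Z)=\operatorname{Cov}(R,Z)\quad\Longrightarrow\quad\mathcal L_Z(R)\le\|\tilde Z\|^2. \tag{5}$$
Our protocols use Gaussian noise. For jointly Gaussian data their guarantees therefore cover all measurable decoders.

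### B.2 Proof of Lemma 1 (Convex Relaxation)

**Lemma 1** (Convex relaxation). *On a feasible sequence, every $K_t$ is nonempty. Moreover, $\varepsilon|\phi_s(F)|^2\le\|FH\|^2$ for all $F$ and all $s\ge1$.*

*Proof.* Let $R^*$ witness feasibility up to time $t$. Replace each $R_c^*=A_cH_c+\nu_c$ by an orthonormal basis of its span, keeping the notation. For a vector $a=(a_c)_c$,
$$|a|^2=\sum_c|A_c^\top a_c|^2+\sum_c\|a_c^\top\nu_c\|^2,\qquad \|a^\top R^*\|^2=\Big\|\sum_ca_c^\top A_cH_c\Big\|^2+\sum_c\|a_c^\top\nu_c\|^2 .$$
Hence $\mu_-I\preceq\operatorname{Cov}(R^*)\preceq\mu_+I$.

Write $P_{R^*}y=\sum_cB_cR_c^*$. The lower eigenvalue bound gives $\sum_c|B_c|^2\le1/\mu_-$. The upper one gives, for $s\le t$,
$$\sum_c|A_cC_{c,s}|^2=|\operatorname{Cov}(R^*,Z_s)|^2\le\mu_+\varepsilon .$$
So $F_c=B_cA_c$ satisfies $|\phi_s(F)|\le1$. Removing independent noise from a predictor cannot increase its error, so $\|y-FH\|^2\le1-\tau$. Thus $F\in K_t$.

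For the second claim, Bessel's inequality gives $|C_{c,s}|\le1$. Therefore
$$\kappa\varepsilon|\phi_s(F)|^2\le\sum_c|F_c|^2\le\|FH\|^2/\mu_-\le\kappa\|FH\|^2.\qquad\square$$

### B.3 Proof of Lemma 2 (Multiscale Selection)

**Lemma 2** (Multiscale selection). *Fix an integer $L\ge1$. Nonempty compact convex sets $\mathcal K_1\supseteq\mathcal K_2\supseteq\cdots$ arrive online, each with finitely many new monitors. Monitor $s$ arrives at step $e_s$. It consists of an affine map $\phi_s$ into a Euclidean space, with $|\phi_s|\le1$ on $\mathcal K_{e_s}$, and a weight $\omega_s>0$. Assume $\sum_s\omega_s\le2$.*

*One can choose $x_e\in\mathcal K_e$ online, by minimizing a convex quadratic at each step, so that for every $s$*
$$\sum_{e\ge1}\ \sum_{0\le\ell<L:\ 2^\ell\mid e}|z_{s,e}-z_{s,e-2^\ell}|^2\le7L\ln\frac4{\omega_s}. \tag{6}$$
*Here $z_{s,e}=\phi_s(x_e)$ for $e\ge e_s$, and $z_{s,e}=0$ for $0\le e<e_s$.*

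*Proof.* Define checkpoints $a_\ell(e)=2^\ell\lfloor e/2^\ell\rfloor$ for $0\le\ell<L$, and averages $\bar z_{s,e}=L^{-1}\sum_\ell z_{s,a_\ell(e)}$. Put
$$\begin{aligned}\psi_{s,e}(x)&=2-|\phi_s(x)|^2+\frac1L\sum_\ell|\phi_s(x)-z_{s,a_\ell(e)}|^2\\&=2+\frac1L\sum_\ell|z_{s,a_\ell(e)}|^2-2\,\bar z_{s,e}\cdot\phi_s(x).\end{aligned}$$
The two expressions show that $1\le\psi_{s,e}\le5$ on $\mathcal K_{e_s}$. Also $\psi_{s,e_s-1}\equiv2$.

*The rule.* Initialize $w_{s,e_s-1}=\omega_s$. At step $e$, sums over $s$ range over monitors with $e_s\le e$. Choose $x_e\in\mathcal K_e$ to minimize
$$\sum_sw_{s,e-1}|\bar z_{s,e}|^2,$$
viewed as a function of $x_e$. Then set
$$Q_{s,e}=\frac1L\sum_{\ell<L:\ 2^\ell\mid e}|z_{s,e}-z_{s,e-2^\ell}|^2\in[0,4],\qquad w_{s,e}=w_{s,e-1}\Big(1+\frac{Q_{s,e}}5\Big).$$

*Two consequences.* Checkpoint $\ell$ changes at step $e$ exactly when $2^\ell\mid e$, and it then moves from $e-2^\ell$ to $e$. Hence
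$$\psi_{s,e}(x_e)+Q_{s,e}=\psi_{s,e-1}(x_e). \tag{7}$$
If $j\ge1$ checkpoints change, then $\bar z_{s,e}$ is $(j/L)\phi_s(x_e)$ plus a term fixed earlier. The factor $j/L$ is the same for all monitors. First-order optimality therefore gives, for all $x\in\mathcal K_e$,
$$\sum_sw_{s,e-1}\,\bar z_{s,e}\cdot\big(\phi_s(x)-\phi_s(x_e)\big)\ge0 .$$
Equivalently, $x_e$ maximizes $\sum_sw_{s,e-1}\psi_{s,e}$ on $\mathcal K_e$.

*The potential.* Let $\Phi_e=\max_{\mathcal K_e}\sum_sw_{s,e}\psi_{s,e}$ and $\Phi_0=0$. For $x\in\mathcal K_e$,
$$\sum_sw_{s,e}\psi_{s,e}(x)\le\sum_sw_{s,e-1}\big(\psi_{s,e}(x)+Q_{s,e}\big)\le\sum_sw_{s,e-1}\psi_{s,e-1}(x_e)\le\Phi_{e-1}+2\sum_{s:\,e_s=e}\omega_s .$$
The first step uses $\psi\le5$. The second uses the maximizing property and Eq. (7). The third uses nesting.

Thus $\Phi_e\le4$, and $\psi\ge1$ gives $w_{s,e}\le4$. Since $\ln(1+Q/5)\ge Q/7$ on $[0,4]$, we obtain $\sum_eQ_{s,e}\le7\ln(4/\omega_s)$, which is Eq. (6). $\square$

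### B.4 Proof of Theorem 3 (Lifetime Guarantee)

**Theorem 3** (Lifetime guarantee). *On every feasible sequence of at most $k\le\infty$ requests, Algorithm 1 keeps utility at least $\tau-\alpha$ and uses at most $11L/(\varepsilon D)$ epochs. Its lifetime leakage is at most $624\,mq\kappa\,\Psi(k,\varepsilon)/\alpha$.*

*Proof.* Lemma 2 applies: the sets are nonempty by Lemma 1, the weights sum to at most $2$, and $\phi_0,\dots,\phi_t$ have norm at most $1$ on $K_t$.

*Utility.* Each $\nu_{c,e}$ is a sum of at most $L+1$ independent terms. The sum of the messages therefore predicts $y$ with squared error at most $1-\tau+mq(L+1)\sigma^2=1-\tau+\alpha$.

*Number of epochs.* If request $t$ opens epoch $e\ge2$, then $|\phi_t(F^{(e-1)})|>1+\sqrt D$ and $|\phi_t(F^{(e)})|\le1$. Lemma 1 gives $\|(F^{(e)}-F^{(e-1)})H\|^2>\varepsilon D$. By the terms $\ell=0$ of Eq. (6) for monitor $0$, the number $T$ of epochs satisfies
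$$T\le1+\frac{7L\ln4}{\varepsilon D}\le\frac{11L}{\varepsilon D}.$$
Also $T\le k$ and $2^L\ge2N$. If $N=k$, no epoch number is divisible by $2^L$. Otherwise $N=1/(\varepsilon D^2)$, and at most $T/(2N)\le6LD$ are.

*Movement along the tree.* Fix a request $s$, and take $z_{s,e}\equiv0$ if its monitor is never passed to the rule. We claim that
$$\sum_{e=1}^T|z_{s,e}-z_{s,\operatorname{par}(e)}|^2\le44LD. \tag{8}$$
If $D=\varepsilon^{-1/2}$, the sum is at most $4T\le44LD$. If $D=\log k$, apply Eq. (6) to epochs not divisible by $2^L$ and bound each other term by $1$. The sum is then at most $7L\ln(4k(k+1))+6LD$. This suffices because $\ln(4k(k+1))\le4\log k$.

Let $e^\circ$ be the epoch in force just after request $s$. Put $\gamma_e=\phi_s(F^{(e)})$ for $e\ge e^\circ$, and $\gamma_e=0$ for $e<e^\circ$. The sequences $\gamma$ and $z_s$ can differ only at $e^\circ$, and only if request $s$ caused no update. That difference has norm at most $1+\sqrt D\le2\sqrt D$. Node $e^\circ$ has one parent and at most $L$ children, so Eq. (8) gives
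$$\sum_{e=1}^T|\gamma_e-\gamma_{\operatorname{par}(e)}|^2\le88LD+8D(L+1)\le104LD .$$

*Leakage.* Let $\gamma_{c,e}$ be block $c$ of $\gamma_e$, and define
$$\tilde Z=\frac{\sqrt{\kappa\varepsilon}}{\sigma}\sum_c\sum_{e=1}^T(\gamma_{c,e}-\gamma_{c,\operatorname{par}(e)})^\top\xi_{c,e}.$$
Fix $e\ge e^\circ$. By Eq. (3), the covariance of party $c$'s message with $\tilde Z$ telescopes along the ancestors of $e$ to
$$\sqrt{\kappa\varepsilon}\,\gamma_{c,e}=F_c^{(e)}C_{c,s}.$$
This is also its covariance with $Z_s$. Eq. (5) bounds the lifetime leakage by
$$\|\tilde Z\|^2\le\frac{104\,mq\kappa}{\alpha}\,\varepsilon D\,L(L+1).$$
Finally, $L\le2\log(2N)$ and $L+1\le3\log(2N)$. $\square$

### B.5 Proof of Lemma 4 (Exposed Residual)

All lower bounds use one family of federations. For a finite index set $J$, take independent variables
$$y\sim\mathcal N(0,1),\qquad W\sim\mathcal N(0,\kappa),\qquad G^1,G^2\sim\mathcal N(0,I_J/2).$$
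Party $c\in\{1,2\}$ holds $(X_c,G^c)$, where $X_1=(y+W)/2$ and $X_2=(y-W)/2$. After local whitening, the covariance has eigenvalues $2/(1+\kappa)$, $1$ and $2\kappa/(1+\kappa)$, so its condition number is $\kappa$. Since the model only bounds the condition number from above, we may also use this family with $\kappa=1$.

Set $\tau=1-\alpha/2$. The vectors $G^\pm=G^1\pm G^2$ are independent standard Gaussians. For $|f|^2\le\alpha/2$, consider the noiseless release
$$R^f=(X_c+f^\top G^c)_{c=1,2}.$$
Its span has the orthogonal basis $y+f^\top G^+$, $W+f^\top G^-$. Its utility is $1/(1+|f|^2)\ge\tau$. We use two kinds of request, with a parameter $M\ge1$.

* A **probe** in orthonormal directions $a_1,\dots,a_{p'}$ has coordinates $(a_i^\top G^-+\sqrt{M-1}\,\zeta_i)/\sqrt{Mp'}$, where the $\zeta_i$ are fresh standard Gaussians. If $P$ projects onto any collection of releases, the probe's leakage is $(Mp')^{-1}\sum_i\|P(a_i^\top G^-)\|^2$. Under $R^f$ this is at most $\max_i(a_i^\top f)^2/(\kappa M)$.
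* A **pin** $(b,\theta)$, with $|b|=1$ and $0<\theta\le1$, has footprint $(b^\top G^+-\theta y)/\sqrt{1+\theta^2}$. Under $R^f$ its leakage is zero when $b^\top f=\theta$.

Pins force the adapters to change, and probes record what those changes reveal.

**Lemma 4** (Exposed residual). *Let $R$ be a local release in this federation with $\mathcal U(R)\ge\tau-\alpha$. The span of party 1's message contains a variable $X_1+V$, where $V$ is a linear combination of $G^1$ and party 1's noise, and $\|V\|^2\le6\alpha$. With $g=\operatorname{Cov}(G^-,V)$, every pin $Z$ satisfies*
$$|b^\top g-\theta/2|^2\le4\kappa\,\mathcal L_Z(R).$$

*Proof.* Split $P_Ry$ into the parties' contributions $aX_1+V'$ and $a'X_2+V''$. Here $V'$ and $V''$ collect the respective $G^c$ and noise terms. They are orthogonal to each other and to $y$ and $W$. Thus
$$\frac{3\alpha}2\ge\Big(1-\frac{a+a'}2\Big)^2+\kappa\Big(\frac{a-a'}2\Big)^2+\|V'\|^2\ge\frac{(1-a)^2}2+\|V'\|^2 .$$
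Since $3\alpha/2<1/2$, we have $a\ne0$. Put $V=V'/a$ and $v=\|V\|^2$. Minimizing $(1-a)^2/2+a^2v$ over $a$ gives $v/(1+2v)\le3\alpha/2$. As $\alpha\le1/4$, this yields $v\le6\alpha$.

It follows that $\|X_1+V\|^2\le(1+\kappa)/4+3/2\le2\kappa$. Since $V$ is orthogonal to $G^2$,
$$\langle X_1+V,\ b^\top G^+-\theta y\rangle=b^\top g-\theta/2 .$$
Project the second argument onto the span of $R$ and apply Cauchy–Schwarz, using $1+\theta^2\le2$. $\square$

We apply the lemma to a protocol with lifetime leakage $\lambda$, on a random feasible sequence chosen independently of its coins. Write $\mathbf E$ for the average over the sequence and the coins. Let $V_t$ and $g_t$ belong to $R_t$. Three facts follow.

**(F1)** The vector $g_t$ depends only on the coins and the first $t$ requests.

**(F2)** The difference $V_t-V_{t'}$ lies in the span of $(R_t,R_{t'})$, and $\|V_t-V_{t'}\|^2\le24\alpha$.

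**(F3)** If $\lambda\le\theta^2/(256\kappa)$, then a pin $(b,\theta)$ issued by time $t$ satisfies $\mathbf E|b^\top g_t-\theta/2|\le2\sqrt{\kappa\lambda}\le\theta/8$. In particular, $\mathbf E\,b^\top g_t\ge3\theta/8$.

### B.6 Proof of Theorem 5 (Stacked and Noiseless Protocols)

**Theorem 5** (Stacked and noiseless protocols). *For finite $k\ge2$,*
$$\frac1{256}\min\Big\{\frac{\kappa(k-1)p\varepsilon}\alpha,\ \frac\alpha{2\kappa}\Big\}\le\Lambda^{\mathrm{stack}}(k,\varepsilon)\le\min\Big\{1,\ \frac{m\kappa kp\varepsilon}\alpha\Big\}. \tag{9}$$
*For $k=2$ and $p=1$, the lower bound holds for all protocols. Moreover,*
$$\Lambda^{\mathrm{noiseless}}(2,\varepsilon)\ge\tfrac1{256}\min\{\sqrt\varepsilon,\ \alpha/2\}.$$

*Proof. Upper bound.* Put $\beta=\alpha/(k\kappa\varepsilon)$. With fresh standard Gaussian vectors $\xi_{c,t}$, release
$$R_{c,t}=R_{c,t-1}+\sqrt\beta\,C_{c,t}\xi_{c,t}.$$
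For $F\in K_t$, the predictor $\sum_cF_cR_{c,t}$ has squared error at most $1-\tau+\beta t\kappa\varepsilon\le1-\tau+\alpha$. For every $t\ge s$, the variable $\tilde Z=\beta^{-1/2}\sum_c\xi_{c,s}$ has covariance $C_{c,s}$ with $R_{c,t}$. Eq. (5) bounds the leakage by $mp/\beta$. Leakage is also always at most $1$.

*Lower bound.* Put $n=(k-1)p$, $J=\{1,\dots,n\}$, $M=\kappa/\alpha$ and
$$\theta^2=\min\{\kappa Mn\varepsilon,\ \alpha/2\}.$$
First issue $k-1$ probes of dimension $p$, using each standard basis vector once. Then issue the pin $(b,\theta)$, with $b$ uniform on $\{\pm n^{-1/2}\}^n$. The release $R^f$ with $f=\theta b$ witnesses feasibility.

Suppose $\lambda\le\theta^2/(256\kappa)$. Let $P$ project onto the span of $(R_{k-1},R_k)$. By (F1), $\mathbf E\,b^\top g_{k-1}=0$. So (F3), (F2) and Cauchy–Schwarz give
$$\frac{3\theta}8\le\mathbf E\langle b^\top G^-,V_k-V_{k-1}\rangle\le\big(24\alpha\,\mathbf E\|P(b^\top G^-)\|^2\big)^{1/2}.$$
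For a stacked protocol, Observation 2 gives $PG^-=P_{R_{k-1}}G^-$, which does not depend on $b$. Averaging over $b$ gives
$$\mathbf E\|P(b^\top G^-)\|^2=\frac1n\sum_i\mathbf E\|PG_i^-\|^2\le M\lambda,$$
where the inequality uses the leakage of the probes. When $n=1$, the equality holds for every protocol.

Therefore $\lambda\ge9\theta^2/(1536\,\alpha M)>\theta^2/(256\kappa)$, a contradiction. Hence $\lambda>\theta^2/(256\kappa)$, which is the lower bound in Eq. (9).

*Noiseless protocols.* Use the same sequence with $k=2$, $n=1$, $\kappa=1$ and $M=\varepsilon^{-1/2}$, so that $\theta^2=\min\{\sqrt\varepsilon,\alpha/2\}$. Suppose $\lambda\le\theta^2/256$.

By (F3) and Markov's inequality, $bg_2\le0$ has probability at most $1/4$. By (F1), $bg_1\le0$ has probability at least $1/2$. So $g_1\ne g_2$ with probability at least $1/4$. Without noise, $V_2-V_1$ is then a nonzero multiple of $G^1$, and $\|PG^-\|^2\ge1/2$. Thus $\lambda\ge1/(8M)=\sqrt\varepsilon/8$, a contradiction. $\square$

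### B.7 Proof of Theorem 6 (Lifetime Floor)

**Theorem 6** (Lifetime floor). *There is an absolute constant $c_0>0$ such that $\Lambda(k,\varepsilon)\ge c_0\alpha\Psi(k,\varepsilon)$ for $2\le k\le\infty$. If $k$ is finite and $\varepsilon$ is sufficiently small in terms of $k,\kappa,\alpha$, then $\Lambda(k,\varepsilon)\ge c_0\kappa\Psi(k,\varepsilon)/\alpha$. Both bounds hold with two parties, a scalar label and scalar footprints.*

*Proof.* Let $n,h\ge1$ be integers with $n(4^h+h)\le k$. We first prove that every protocol has
$$\lambda\ge2^{-16}\min\Big\{\frac\kappa\alpha\,\varepsilon h\log^2(2n),\ \frac\alpha{2\kappa nh}\Big\}. \tag{10}$$
Set
$$M=\frac\kappa\alpha\log^2(2n),\qquad\delta^2=\min\Big\{\kappa Mh\varepsilon,\ \frac\alpha{2nh}\Big\},\qquad\theta=\frac\delta{\sqrt2}.$$
The right side of Eq. (10) equals $2^{-16}\delta^2/\kappa$. We may therefore assume $\lambda\le\theta^2/(256\kappa)$, so that (F3) applies.

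*The requests.* Let $J$ consist of pairs $(v,i)$, where $v$ is a nonempty binary string of length at most $h$ and $1\le i\le n$. Write $\mathbf e_{v,i}$ for the standard basis vectors and $v[r]$ for the prefix of $v$ of length $r$. Let $v[r]'$ be that prefix with its last bit flipped.

First, for every $v\in\{0,1\}^h$, $\eta\in\{\pm1\}^h$ and $i\le n$, issue the scalar probe in direction
$$a_{v,\eta,i}=h^{-1/2}\sum_{r=1}^h\eta_r\,\mathbf e_{v[r],i}.$$
Next draw a uniform string $u\in\{0,1\}^h$ and independent uniform signs $\chi_{r,i}$. In phase $r=1,\dots,h$, issue the pins $(b_{r,i},\theta)$ in the order $i=1,\dots,n$, where
$$b_{r,i}=\chi_{r,i}\,\big(\mathbf e_{u[r],i}+\mathbf e_{u[r]',i}\big)/\sqrt2 .$$
There are $n(4^h+h)$ requests. Those issued through the end of phase $r$ do not depend on bit $r$ of $u$.

*Feasibility.* The batch editor places each change on the branch that $u$ does not take:
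$$f=\delta\sum_{r,i}\chi_{r,i}\,\mathbf e_{u[r]',i}.$$
Then $|f|^2=\delta^2nh\le\alpha/2$ and $b_{r,i}^\top f=\theta$. Any string $v$ has at most one prefix of the form $u[r]'$. Hence $(a_{v,\eta,i}^\top f)^2\le\delta^2/h$, and each probe leaks at most $\delta^2/(h\kappa M)\le\varepsilon$ under $R^f$.

*Forced movement.* Let $t_0$ be the time of the last probe, and let $P$ project onto all releases from $t_0$ onward. Let $t(r,j)$ be the time of pin $(r,j)$. Define
$$Y_{r,i}=\chi_{r,i}\,G^-_{u[r],i},\qquad\Delta_{r,j}=V_{t(r,j)}-V_{t_0}.$$
By (F2), $P\Delta_{r,j}=\Delta_{r,j}$ and $\|\Delta_{r,j}\|^2\le24\alpha$.

If $t<t(r,i)$, the sign $\chi_{r,i}$ is independent of $(u,g_t)$ by (F1), so $\mathbf E\langle Y_{r,i},V_t\rangle=0$. If $i\le j$, bit $r$ of $u$ is uniform given the coins and the requests through time $t(r,j)$. Averaging over that bit and using (F3) gives
$$\mathbf E\langle Y_{r,i},V_{t(r,j)}\rangle=\frac1{\sqrt2}\,\mathbf E\,b_{r,i}^\top g_{t(r,j)}\ge\frac{3\delta}{16}.$$
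Consequently,
$$\mathbf E\langle PY_{r,i},\Delta_{r,j}\rangle\ \begin{cases}\ge3\delta/16,&i\le j,\\=0,&i>j.\end{cases} \tag{11}$$

*Leakage in one phase.* Let $\Omega$ be the $n\times n$ matrix with $\Omega_{ij}=1/(j-i+\frac12)$. For every integer $l$,
$$\frac1{l+1/2}=-\mathrm i\pi\int_0^1e^{\mathrm i\pi x}e^{2\pi\mathrm ilx}\,dx .$$
Thus $\Omega$ is a Toeplitz matrix whose symbol has modulus $\pi$, and Parseval's identity gives $\|\Omega\|_{\mathrm{op}}\le\pi$. Its entries with $i\le j$ are positive, and
$$\sum_{i\le j}\Omega_{ij}\ge\sum_{j=1}^n\ln(2j+1)\ge\frac n2\ln(2n)\ge\frac n3\log(2n).$$
The first step compares each column sum with an integral, and the second pairs $j$ with $n+1-j$.

Multiply Eq. (11) by $\Omega_{ij}$ and sum. The operator-norm bound and Cauchy–Schwarz give
$$\frac{\delta n\log(2n)}{16}\le\mathbf E\sum_{i,j}\Omega_{ij}\langle PY_{r,i},\Delta_{r,j}\rangle\le\pi\Big(\sum_i\mathbf E\|PY_{r,i}\|^2\Big)^{1/2}(24\alpha n)^{1/2}.$$
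Since $256\cdot24\pi^2<2^{16}$, every phase satisfies
$$\frac1n\sum_i\mathbf E\|PY_{r,i}\|^2\ge2^{-16}\,\frac{\delta^2\log^2(2n)}\alpha. \tag{12}$$

*Accumulation across phases.* Every probe was issued by time $t_0$, so its lifetime leakage is at least its leakage through $P$. Average over the probes with $v=u$. The projection $P$ does not depend on which probe we inspect, so averaging over $\eta$ removes all cross terms between phases. By Eq. (12),
$$\lambda\ge\frac1{Mhn}\sum_{r,i}\mathbf E\|PY_{r,i}\|^2\ge2^{-16}\,\frac{\delta^2}\kappa .$$
This proves Eq. (10).

*Choice of parameters.* For $k\ge64$, including $k=\infty$, take
$$n=\lfloor\sqrt N\rfloor,\qquad h=\max\{1,\lfloor D/8\rfloor\}.$$
The sequence fits, since $n\le\sqrt k$ and $4^h+h\le2\max\{4,k^{1/4}\}\le\sqrt k$. We have $D/16\le h\le D$ and $2N\le(2n)^3$, so
$$\varepsilon h\log^2(2n)\ge\Psi/144 .$$
Also $\varepsilon n^2h^2\le\varepsilon ND^2\le1$ and $\log^2(2n)\le3n$, so
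$$\frac1{nh}\ge\varepsilon nh\ge\frac\Psi{432}.$$
Eq. (10) with $\kappa=1$ now gives the first claim. For fixed finite $k$ and small $\varepsilon$, the integers $n$ and $h$ do not depend on $\varepsilon$. The first term in Eq. (10) is then the smaller one, which gives the second claim.

For $2\le k<64$, we have $\Psi\le6\cdot7^2\,\varepsilon$. The two-request case of Theorem 5 gives $\lambda\ge\frac1{256}\min\{\kappa\varepsilon/\alpha,\ \alpha/(2\kappa)\}$ for every protocol. Taking $\kappa=1$ gives the first claim, and taking $\varepsilon$ small gives the second. $\square$
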